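# Efficient Min-Max Leave-One-Out Learning with Log-Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study batch learning with log-loss in the individual setting, under the leave-one-out regret of Fogel and Feder. For $N$ examples and $m$ symbols, the min-max learner solves a problem involving all $m^N$ outcome sequences. The practical pNML learners only refit the model, but they can have constant regret on learnable classes. We show that refitting suffices if some training outcomes are erased and their possible values receive random scores. One such learner has expected regret at most $34\Lambda/N$ for every hypothesis class, finite alphabet and sequence, where $\Lambda$ is the largest unnormalized min-max regret over sub-samples of the given features. It accesses the class only through $O(mN\log N)$ likelihood maximizations, which for deterministic classes are cost-sensitive empirical risk minimizations. With weighted maximum likelihood under a clipped log-loss, one logarithmic factor is lost. The main tool is an inequality for Gumbel perturbations whose constants depend on neither $N$ nor $m$.

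## I. Introduction

In the information-theoretic view of learning, a learner announces a probability assignment, pays its log-loss, and is compared with the best member of a hypothesis class. In the individual setting nothing is assumed about the data. For batch learning in this setting, Fogel and Feder [1] proposed the leave-one-out regret: each example serves once as the test, and the losses are averaged. They showed that it vanishes for the multinomial class and for classes of finite VC-dimension.

Their results leave a gap between learners that are good and learners that can be run. Their general constructions process an entire one-inclusion graph, or mix over all partitions of the sample. The predictive normalized maximum likelihood learners, pNML and pNML-2, only try each outcome at the test feature, refit the model, and normalize [3], [4]. This is feasible, approximately, even for neural networks [5]. However, [1] shows that both have regret $\log 2$ on a class of VC-dimension one.

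It is therefore natural to ask whether a learner that only maximizes likelihoods can be min-max optimal. There are two reasons for doubt. Optimal probability assignments usually come from sums, such as Bayesian mixtures, and summing is generally harder than maximizing. Moreover, for online prediction the answer is negative [6].

We show that for the leave-one-out regret the answer is positive, up to a universal constant. The learner is a randomly perturbed pNML-2, applied to $O(\log N)$ blocks of the training set. Suppose that some learner, of unlimited computational power, has regret at most $a_n/n$ for each sample size $n$, where $a_n\ge0$ is nondecreasing. Then the perturbed pNML has regret at most $34a_N/N$. It is not told $a_N$, and it has no parameter to tune.

## II. Previous Works

### A. Universal Prediction

With known features, the min-max online predictor is Shtarkov's normalized maximum likelihood (NML) [2]. A standard way to replace such predictors by optimization is to fill in the future outcomes at random [7], [8]. Bhatt, Haghtalab and Shetty [9] used artificial samples and a maximum-likelihood oracle for log-loss. With smoothed features, their cumulative regret for VC classes grows as $N^{4/5}$.

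Some loss is unavoidable online. Wu [6] considers deterministic binary classes of $M=2^{\lfloor N^c\rfloor}$ hypotheses, $0<c<1$, with features known in advance. He shows that polynomially many calls to an empirical risk minimization (ERM) oracle leave order $\sqrt{N\log M}$ mistakes in the worst case. The NML has cumulative log-loss at most $\log M$ on the same sequences.

### B. Batch Learning

The one-inclusion graph of [10] gives leave-one-out bounds for the 0-1 loss, and Daskalakis and Golowich [11] gave an oracle-efficient version. For log-loss, explicit learners are known for particular parametric classes [12], [13]. Recent general leave-one-out bounds [14], [15] depend on quantities such as the cardinality or dimension of the class. Averaging an online mixture over time [16] gives the online regret divided by $N$. This requires summation, and already for the multinomial class it gives a bound that is too large by a factor $\log N$. For squared loss and i.i.d. data, Audibert [17] attained the optimal aggregation rate by optimization alone. We know of no earlier oracle-efficient learner that matches the leave-one-out min-max rate of each class under log-loss.

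Three ingredients of our analysis have precedents. Leave-one-out learners were converted into random-order online predictors in [18]. Tempered Shtarkov sums, or exponential moments of the likelihood ratio, appear in [19], [20]. Geometrically growing blocks remove a logarithm in stochastic optimization [21].

### C. Counting by Optimization

Gumbel perturbations replace sampling and summation by maximization in [22], [23]. Perturbing each coordinate separately gives an upper bound on a log-partition function [23]. This bound is self-reducible [24], and Lemma 4 below is a form of that property. Barvinok and Samorodnitsky [25] bound the size of a set family from both sides by randomly weighted maxima.

These upper bounds can be very loose. The new step here is a reverse inequality (Lemmas 1 and 2), in which the only price is a doubled exponent on the likelihood and a passage to sub-samples.

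## III. Contributions and Paper Outline

1. *An efficient learner that is optimal up to a constant.* The perturbed pNML has regret at most $34\Lambda/N$ for every class (Theorem 1). Its oracle maximizes the likelihood jointly over the hypothesis and the erased outcomes.

2. *The min-max regret as an expected maximum.* Up to universal constants, $\Lambda$ equals a quantity we call the Gumbel width (Theorem 2).

3. *Priors.* With a penalized oracle, the learner matches any attainable hypothesis-dependent guarantee. In particular, maximum a posteriori (MAP) estimation can replace a Bayesian mixture (Theorem 3).

4. *Ordinary refitting.* If the oracle only fits fully labeled weighted data under a clipped log-loss, regret $O((\Lambda+1)\log(mN)/N)$ is still attainable for every class (Theorem 4).

Section IV defines the problem. Sections V–VII state the results, Section VIII gives examples, and Section IX concludes. All proofs are in the appendix.

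## IV. Formal Problem Definition and Notations

The alphabet $\mathcal Y$ has $m\ge2$ symbols, $N\ge2$, and logarithms are natural. The class $\{p_\theta(y|x):\theta\in\Theta\}$ is nonempty and otherwise arbitrary. The features $x^N$ are fixed and may repeat.

For $S\subseteq[N]$, a learner on $S$ is a collection of distributions $q_t(\cdot|y_{S\setminus t})$, $t\in S$, which may depend on the features. Put

$$L_q(y_S)=-\sum_{t\in S}\log q_t(y_t|y_{S\setminus t}),\qquad L_\theta(y_S)=-\sum_{t\in S}\log p_\theta(y_t|x_t).$$

The regret and min-max regret of [1] are

$$R_{loo}(y_S,q)=\frac{L_q(y_S)-\inf_\theta L_\theta(y_S)}{|S|},\qquad R^*_{loo}(x_S,\Theta)=\min_q\max_{y_S}R_{loo}(y_S,q).$$

Sequences to which every hypothesis gives probability zero are excluded. The minimum is attained, by compactness and lower semicontinuity. Our benchmark is

$$\Lambda=\max_{S\subseteq[N]}\ |S|\,R^*_{loo}(x_S,\Theta),\tag{1}$$

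where the empty set contributes $0$. If the min-max regret is at most $a_n/n$ on samples of size $n$, with $a_n\ge0$ nondecreasing, then $\Lambda\le a_N$. This covers rates such as $d/n$, $d\log n/n$ and $n^{-c}$ with $0<c<1$. It does not capture rates faster than $1/n$, or a full sample that is much easier than one of its sub-samples.

Our learners are randomized. The sequence is fixed, and expectations refer to the learner's randomness. By Jensen's inequality, the deterministic learner $\mathbb Eq$ satisfies the same regret bounds. Efficiency is measured in exact oracle calls and real arithmetic operations.

### A. Notations

| Symbol | Meaning |
|---|---|
| $p_{\theta,t}(y)$ | $p_\theta(y\mid x_t)$ |
| $Q=\prod_{t\in S}Q_t$ | A product distribution on $\mathcal Y^S$ |
| $\gamma_{t,y}$ | Independent standard Gumbel variables, shifted to have mean zero |
| $\beta$ | The constant $7/16$ |

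We use the classical identity

$$\mathbb E\max_y(v_y+\gamma_y)=\log\sum_ye^{v_y},\tag{2}$$

valid for $v_y\in[-\infty,\infty)$ not all equal to $-\infty$.

## V. The Perturbed pNML

**Setting:** Given a list of features and scores $c_t:\mathcal Y\to[-\infty,\infty)$, the *completion oracle* returns the number

$$\sup_{\theta\in\Theta}\ \sum_t\max_{y\in\mathcal Y}\big[\log p_\theta(y|x_t)+c_t(y)\big].\tag{3}$$

An example is *pinned* to an outcome if its score is $0$ there and $-\infty$ elsewhere. When all examples are pinned, (3) is the maximal log-likelihood used by pNML-2. For a deterministic class of functions $f_\theta$, it equals $\sup_\theta\sum_tc_t(f_\theta(x_t))$, which is cost-sensitive ERM.

**The learner:** Set $\alpha=3/4$, so that $\alpha^2=1-\beta$. Let $J$ be the least integer with $\alpha^J\le1/N$, and put

$$n_j=\big\lceil(1-\alpha)\alpha^{J-j}N\big\rceil,\qquad j=1,\dots,J.\tag{4}$$

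Shuffle the $N-1$ training examples and cut out disjoint ordered blocks $T_j$ of sizes $n_j-1$. This is possible because $\sum_j(n_j-1)<N$. Start from $q_0(y|x)\propto\sup_\theta p_\theta(y|x)$, and for $j=1,\dots,J$ do the following.

1. Draw $i$ uniformly from $\{1,\dots,n_j\}$. Pin the first $i-1$ examples of $T_j$ to their outcomes.
2. Erase the other outcomes of $T_j$, and give those examples the scores
$$c_t(y)=\frac{(1-\beta)\log q_{j-1}(y|x_t)+\gamma_{t,y}}{\beta}.$$
3. Let $V_j(x,y)$ be the oracle's answer on $T_j$ together with one more example $x$ pinned to $y$. Define
$$q_j(y|x)\propto q_{j-1}(y|x)^{1-\beta}e^{\beta V_j(x,y)}.\tag{5}$$

If all weights in (5) vanish, use the uniform distribution. The prediction is $q_J$ at the test feature. Each $q_j$ is evaluated at no more than $N$ features, so there are at most $mN(J+1)$ oracle calls. Each further test feature costs $m(J+1)$ calls.

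**Main Results:**

**Theorem 1.** *For every class $\Theta$ and all sequences $x^N,y^N$, the perturbed pNML makes $O(mN\log N)$ oracle calls and satisfies*

$$\mathbb E\,R_{loo}(y^N,q)\le\frac{16\log8}{N}\,\Lambda\le\frac{34\Lambda}{N}.$$

The proof goes through the *Gumbel width*

$$\Gamma(S,Q)=\mathbb E\sup_\theta\sum_{t\in S}\max_y\big[\beta\log p_{\theta,t}(y)+(1-\beta)\log Q_t(y)+\gamma_{t,y}\big].\tag{6}$$

Let $\Gamma^*$ be its supremum over all $S\subseteq[N]$ and all product distributions $Q$. The empty set shows that $\Gamma^*\ge0$.

**Theorem 2.** *For every class and every feature sequence,*

$$\frac{\Gamma^*}{\log8}\le\Lambda\le16\,\Gamma^*.$$

The upper bound comes from the learner. Stage $j$ multiplies the regret by $1-\beta$ and adds at most $\Gamma^*/n_j$, and these contributions form a geometric series.

The lower bound is what makes the learner optimal. It says that if the class can exploit the random scores, then every learner has large regret on some sub-sample. It rests on the following inequality.

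**Lemma 1.** *Let $Q$ be a distribution on $\mathcal Y$, and let $w(y)=Q(y)e^{\gamma_y}/\max_{y'}Q(y')e^{\gamma_{y'}}$. For every $Z:\mathcal Y\to[0,\infty)$,*

$$\mathbb E\max_yw(y)Z(y)\le\Big(\sum_yQ(y)Z(y)^2\Big)^{1/2}.$$

The analysis also covers several test examples, a direction raised in [1], and the mis-specified stochastic setting.

**Corollary 1.** *(a) Hold out a uniformly random set of $k$ examples, and run the learner on the rest with $N-k+1$ in place of $N$. Its expected loss per test example is at most $\inf_\theta L_\theta(y^N)/N+34\Lambda/(N-k+1)$.*

*(b) Suppose that $\Lambda\le a_N$ for all $x^N$. Given $N-1$ i.i.d. examples from any distribution, the learner's expected test loss exceeds that of any hypothesis by at most $34a_N/N$.*

## VI. Hypothesis Classes with a Prior

**Setting:** For a large class one often wants a smaller regret against simpler hypotheses. Given a penalty $\kappa:\Theta\to[0,\infty)$, define

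$$\Lambda_\kappa=\max_{S\subseteq[N]}\min_q\sup_{\theta,y_S}\big[L_q(y_S)-L_\theta(y_S)-\kappa(\theta)\big],\tag{7}$$

where the supremum is over pairs with $L_\theta(y_S)<\infty$. Let $a=(\log8)/\beta$. The penalized learner subtracts $a\kappa(\theta)$ inside the supremum (3) in every call, including those that define $q_0$.

**Results:**

**Theorem 3.** *For every $y^N$ and every $\theta$, the penalized learner satisfies*

$$\mathbb E L_q(y^N)\le L_\theta(y^N)+(16\log8)\big(\kappa(\theta)+\Lambda_\kappa\big).$$

*In particular, if $\pi$ is a positive prior on a countable class and $\kappa=\log(1/\pi)$, then*

$$\mathbb EL_q(y^N)\le L_\theta(y^N)+34\log\frac1{\pi(\theta)}.$$

Adding a constant to $\kappa$ does not change the learner, so the normalizing constant of the prior is never needed.

## VII. Ordinary Maximum Likelihood

**Setting:** For a probabilistic class, (3) may be harder than fitting labeled data. We therefore also consider a *refitting oracle*. Fix $0<\delta\le1/(mN^2)$. Given labeled examples with weights $s_t\in[0,1]$, this oracle returns a maximizer of

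$$\sum_ts_t\log\max\{p_\theta(y_t|x_t),\delta\}.$$

We assume that a maximizer exists and that its probabilities can be evaluated. If all probabilities in the class are at least $\delta$, this is weighted maximum likelihood.

**The learner:** Put $H=\log(1/\delta)$, $\eta=1/(90H)$ and $\alpha=\sqrt{1-\eta/18}$. Form the blocks as in (4) with this $\alpha$, and start from the uniform $q_0$. At stage $j$, write $n=n_j$, $Q=q_{j-1}$ and

$$r_\theta(x,y)=\log\frac{\max\{p_\theta(y|x),\delta\}}{Q(y|x)},\qquad v_i=\frac{\sqrt{i(n+1-i)}}{n+1}.$$

Add to the class a dummy hypothesis with $r\equiv0$.

1. Draw $i\in\{1,\dots,n\}$ with probability proportional to $1/v_i$. Keep the first $i-1$ outcomes of $T_j$, and replace the others by independent draws from $Q$.
2. Give each example of $T_j$ an independent weight distributed as the square of a uniform variable on $[0,1]$. Draw one more such weight $s$.
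3. Add a candidate $(x,y)$ with weight $s$, and maximize the weighted sum of $r_\theta$. This takes one oracle call and a comparison with zero. Let $A(x,y)$ be the maximum, and let $\hat r(x,y)$ be the maximizer's value of $r$ at the candidate.
4. Set
$$\tilde q(y|x)\propto Q(y|x)\exp\big(\eta v_iA(x,y)+\eta v_i^2s\,\hat r(x,y)\big),\qquad q_j=\Big(1-\frac1N\Big)\tilde q+\frac1{mN}.$$

The two terms in the exponent correspond to pNML-2 and pNML. The random weights are in the spirit of the weighted likelihood bootstrap [26].

**Results:**

**Theorem 4.** *There is a universal constant $C$ such that, for every class and all $x^N,y^N$, this learner makes $O(mNH\log N)$ refitting calls and satisfies*

$$\mathbb ER_{loo}(y^N,q)\le C\,\frac{(\Lambda+1)\log(1/\delta)}{N}.$$

## VIII. Examples and Comparison to the pNML

Consider the class on which both pNML learners fail in [1]. The features are distinct, at most one outcome equals $1$, and the true sequence is all zeros. A candidate $1$ at the test feature can always be fitted, so the pNML gives it probability $1/2$.

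Now erase $k$ outcomes and take $q_{j-1}$ uniform. The odds of a $1$ in (5) become

$$\exp\Big(-\max\big\{0,\ \max_t(\gamma_{t,1}-\gamma_{t,0})\big\}\Big),$$

which is typically of order $1/k$. The candidate has to compete with the erased examples for the single available $1$.

For the VC classes of [1] we obtain the following, with repeated features allowed.

**Corollary 2.** *Let $\mathcal G$ be a class of binary functions of VC-dimension $d$, where $1\le d\le N$.*

*(a) For the deterministic class $\mathcal G$, regret $34d\log(eN/d)/N$ is attained with $O(N\log N)$ cost-sensitive ERM calls.*

*(b) Suppose that a hypothesis consists of $g\in\mathcal G$ and two distributions $p_0,p_1$ on $\mathcal Y$, and predicts $p_{g(x)}$. Then regret $34[d\log(eN/d)+2m\log(N+1)]/N$ is attained with $O(m(N+1)^{2m+1}\log N)$ such calls to $\mathcal G$.*

The leading constants are larger than those in [1]. On the other hand, the number of calls does not depend on $d$, and the learner improves automatically on easier classes. For deterministic thresholds, predicting $1/2$ at the at most two undetermined positions shows that $\Lambda\le\log4$. The regret is then $O(1/N)$.

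Theorem 3 gives polynomial-time learners where the Bayesian mixture is difficult to compute. Let the features be vertices of a graph. Let $\theta$ be a binary labeling of the vertices, observed through a known channel, with a ferromagnetic Ising prior and arbitrary local fields. Approximating partition functions of this type is as hard as approximately counting independent sets in bipartite graphs [27]. Each penalized oracle call is one minimum-cut computation [28].

## IX. Conclusions and Future Work

Under the leave-one-out criterion, the ability to maximize a likelihood over hypotheses and missing outcomes is enough to attain the benchmark (1) up to a universal constant. This holds for every class on a finite alphabet. By [6], the corresponding statement fails for online prediction.

Several questions remain. We do not know whether the logarithm in Theorem 4 is necessary, or whether the clipping can be removed. We also do not know whether an efficient learner can compete with $R^*_{loo}(x^N,\Theta)$ itself when it is much smaller than $\Lambda/N$. Finally, it would be useful to extend the construction to continuous outcomes, and to determine how few oracle calls suffice.

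## Appendix: Proofs

### A. The Structure Shared by Both Learners

Fix $y^N$ and $\theta$ with $L_\theta(y^N)<\infty$. Let the test index $\tau$ be uniform on $[N]$, and put

$$g_j=\mathbb E\log\frac{p_\theta(y_\tau|x_\tau)}{q_j(y_\tau|x_\tau)}.$$

Then $Ng_J=\mathbb EL_q(y^N)-L_\theta(y^N)$. Let $\mathcal F_j$ consist of the first $j$ blocks and the randomness used in their stages. It determines the function $q_j$.

**Insertion property:** Condition on $\mathcal F_{j-1}$ and on the position $i$ drawn at stage $j$. Insert $\tau$ into $T_j$ at position $i$. The resulting list $S$ is a uniformly random ordered $n_j$-tuple of distinct indices outside the earlier blocks. Its law does not depend on $i$, and each entry is distributed like $\tau$. This holds because the shuffled training indices, followed by $\tau$, form a uniform permutation of $[N]$.

**Recursion:** Suppose that $g_j\le\alpha^2g_{j-1}+D/n_j+\varepsilon$ for all $j$, with $D,\varepsilon\ge0$. By (4), $\alpha^{2(J-j)}/n_j\le\alpha^{J-j}/((1-\alpha)N)$. Summing gives

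$$g_J\le\alpha^{2J}g_0+\frac{D(1-\alpha^J)}{(1-\alpha)^2N}+\frac{\varepsilon}{1-\alpha^2}.\tag{8}$$

The construction of the blocks and the bound (8) are valid for any number $J$ of stages.

### B. The Gumbel Inequality

*Proof of Lemma 1.* Discard the symbols with $Q(y)=0$. The case $Z\equiv0$ is trivial, so by scaling assume $\mathbb E_QZ^2=1$.

Up to a common constant factor, the variables $e^{-\gamma_y}/Q(y)$ are independent exponentials $E_y$ with rates $Q(y)$. Hence $w(y)=E_*/E_y$, where $E_*=\min_yE_y$. The minimum is exponential with rate one. The minimizing symbol $I$ has law $Q$ and is independent of $E_*$. Given $I$ and $E_*$, the differences $E_y-E_*$ for $y\ne I$ are independent exponentials with rates $Q(y)$.

Let $X=\max_yw(y)Z(y)$ and $z>0$. The event $X\le z$ means that $Z(I)\le z$ and that $E_y-E_*\ge E_*(Z(y)/z-1)$ for all $y\ne I$. Therefore

$$\Pr(X\le z\mid I,E_*)=\mathbf 1\{Z(I)\le z\}\exp\big(-E_*\,\mathbb E_Q(Z/z-1)_+\big).$$

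The term $y=I$ can be included in the exponent because it vanishes when $Z(I)\le z$.

Put $M(z)=\mathbb E_Q\max\{Z,z\}$, so that $M'(z)=Q(Z\le z)$ outside a finite set. Averaging over $I$ and $E_*$ gives, for such $z$,

$$\Pr(X\le z)=\frac{Q(Z\le z)}{1+\mathbb E_Q(Z/z-1)_+}=\frac{zM'(z)}{M(z)}.$$

Thus $\Pr(X>z)=-z\frac{d}{dz}\log(M(z)/z)$. The function $z\log(M(z)/z)$ tends to zero at the origin and vanishes for large $z$. Integration by parts yields

$$\mathbb EX=\int_0^\infty\log\frac{M(z)}z\,dz.$$

Let $M_0(z)=\max\{1,z\}$, for which $\int_0^\infty\log(M_0(z)/z)\,dz=1$. Since $\log(M/M_0)\le M/M_0-1$,

$$\mathbb EX\le1+\mathbb E_Q\psi(Z),\qquad\psi(v)=\int_0^\infty\Big(\frac{\max\{v,z\}}{\max\{1,z\}}-1\Big)dz.$$

Direct integration gives $\psi(v)=(v^2-1)/2$ for $v\le1$. For $v\ge1$ it gives $\psi(v)=v\log v\le(v^2-1)/2$. Hence $\mathbb E_Q\psi(Z)\le0$ and $\mathbb EX\le1$. ∎

**Lemma 2.** *Let $w_t$, $t\in S$, be independent and constructed from $Q_t$ as in Lemma 1. Let $b_\theta$ and $f_{\theta,t}(y)$ be nonnegative and uniformly bounded. Then*

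$$\mathbb E\sup_\theta b_\theta\prod_{t\in S}\max_yw_t(y)f_{\theta,t}(y)\le2^{-|S|}\sum_{U\subseteq S}\mathbb E_{Y\sim Q}\sup_\theta b_\theta\prod_{t\in U}f_{\theta,t}(Y_t)^2.$$

*Proof.* First take one coordinate. Put $\bar b=\sup_\theta b_\theta$ and $Z(y)=\sup_\theta b_\theta f_\theta(y)$. Then $Z(y)^2\le\bar b\sup_\theta b_\theta f_\theta(y)^2$. Exchange the supremum over $\theta$ with the maximum over $y$, and apply Lemma 1 and the arithmetic-geometric mean inequality:

$$\mathbb E\sup_\theta b_\theta\max_yw(y)f_\theta(y)\le(\mathbb E_QZ^2)^{1/2}\le\tfrac12\bar b+\tfrac12\mathbb E_Q\sup_\theta b_\theta f_\theta(Y)^2.$$

So the expectation cannot decrease if the factor $\max_yw(y)f_\theta(y)$ is replaced by $1$ or by $f_\theta(Y)^2$, according to a fair coin.

For several coordinates, make this replacement one coordinate at a time. At each step, condition on the randomness of the other coordinates and absorb their factors into $b_\theta$. ∎

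### C. A Consequence of Small Min-Max Regret

From here on we work with a penalty $\kappa$. The unpenalized case is $\kappa=0$, where $\Lambda_\kappa=\Lambda$. Put

$$K(\theta)=\kappa(\theta)+\Lambda_\kappa.$$

Taking $S=\emptyset$ in (7) shows that $K(\theta)\ge0$. By (7), each $S$ has a learner $q^S$ with

$$L_{q^S}(y_S)\le L_\theta(y_S)+K(\theta)\quad\text{for all }\theta,y_S.\tag{9}$$

These learners are used only in the analysis.

**Lemma 3.** *Let $0<\lambda<1$ and $c=\log\frac1{1-\lambda}$. For every $U\subseteq[N]$ and every product distribution $Q$,*

$$\mathbb E_{Y\sim Q}\sup_\theta e^{-c\kappa(\theta)}\prod_{t\in U}\Big(\frac{p_{\theta,t}(Y_t)}{Q_t(Y_t)}\Big)^\lambda\le e^{c\Lambda_\kappa}.$$

*Proof.* For empty $U$ this follows from $K\ge0$. Otherwise let $n=|U|$, and let $\lambda_k$ be the length of $[k-1,k]\cap[(1-\lambda)n,n]$. Then

$$0\le\lambda_k\le1,\qquad\sum_{k=1}^n\lambda_k=\lambda n,\qquad\sum_{k=1}^n\frac{\lambda_k}k\le\int_{(1-\lambda)n}^n\frac{dz}z=c.$$

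For an ordering $\sigma$ of $U$, put $U_k=\{\sigma_1,\dots,\sigma_k\}$ and

$$P_\sigma(y_U)=\prod_{k=1}^nQ_{\sigma_k}(y_{\sigma_k})^{1-\lambda_k}\,q^{U_k}_{\sigma_k}(y_{\sigma_k}|y_{U_{k-1}})^{\lambda_k},$$

with $0^0=1$. By the arithmetic-geometric mean inequality, the $k$-th factor sums to at most one over $y_{\sigma_k}$. Hence $P_\sigma$ has total mass at most one, and so does its average $\bar P$ over a uniform $\sigma$.

Fix $y_U$ and $\theta$ with $Q(y_U)>0$ and $L_\theta(y_U)<\infty$. Given $U_k$, the index $\sigma_k$ is uniform in $U_k$. By (9),

$$\mathbb E_\sigma\log q^{U_k}_{\sigma_k}(y_{\sigma_k}|y_{U_{k-1}})\ge-\frac{\mathbb E_\sigma L_\theta(y_{U_k})+K(\theta)}k=-\frac{L_\theta(y_U)}n-\frac{K(\theta)}k.$$

Jensen's inequality now gives

$$\log\bar P(y_U)\ge(1-\lambda)\log Q(y_U)-\lambda L_\theta(y_U)-cK(\theta).$$

Exponentiate, take the supremum over $\theta$, and sum over $y_U$. ∎

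### D. Proofs of Theorems 1, 2 and 3

**General Idea:** By the insertion property, one stage is a random round of an online predictor. We compute the cumulative loss of that predictor exactly, bound it by Lemmas 2 and 3, and apply (8).

**Notations:** For a list $S$ and a product distribution $Q$, define

$$W(u)=\beta\sup_\theta\big[-L_\theta(u)-a\kappa(\theta)\big]+(1-\beta)\log Q(u),\qquad u\in\mathcal Y^S,$$

$$\Gamma_\kappa(S,Q)=\mathbb E\max_u\Big[W(u)+\sum_{t\in S}\gamma_{t,u_t}\Big].$$

For $\kappa=0$ this is (6). Recall that $a\beta=\log8$.

**Lemma 4.** *Number the entries of $S$ by $1,\dots,n$, and fix $y$ with $W(y)>-\infty$. Let $\hat q_i$ be the prediction (5) at position $i$ when $q_{j-1}=Q$, the earlier positions are pinned to $y$, and the later positions are erased. Then*

$$\sum_{i=1}^n\mathbb E\big[-\log\hat q_i(y_i)\big]=\Gamma_\kappa(S,Q)-W(y).$$

*Proof.* For a prefix $u^i$, put

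$$M_i(u^i)=\max_{u_{i+1},\dots,u_n}\Big[W(u)+\sum_{t>i}\gamma_{t,u_t}\Big].$$

For $z\in\mathcal Y$, the quantity $M_i(y^{i-1},z)$ equals the logarithm of the weight of $z$ in (5), plus $(1-\beta)\sum_{t<i}\log Q_t(y_t)$. The added term does not depend on $z$, so

$$-\log\hat q_i(y_i)=\log\sum_ze^{M_i(y^{i-1},z)}-M_i(y^i).$$

The variables $M_i(y^{i-1},z)$ are independent of $(\gamma_{i,z})_z$. By (2), the first term on the right has expectation

$$\mathbb E\max_z\big[M_i(y^{i-1},z)+\gamma_{i,z}\big]=\mathbb EM_{i-1}(y^{i-1}).$$

Each $M_i(y^i)$ is integrable because $W(y)>-\infty$. The sum over $i$ telescopes to $\mathbb EM_0-M_n(y)=\Gamma_\kappa(S,Q)-W(y)$. ∎

**Bounding the width:** By (2), each $\max_y[\log Q_t(y)+\gamma_{t,y}]$ has mean zero. Subtracting these variables inside the definition of $\Gamma_\kappa$ gives

$$\Gamma_\kappa(S,Q)=\mathbb E\log\sup_\theta8^{-\kappa(\theta)}\prod_{t\in S}\max_{y:\,Q_t(y)>0}w_t(y)\Big(\frac{p_{\theta,t}(y)}{Q_t(y)}\Big)^\beta.$$

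Move the expectation inside the logarithm by Jensen's inequality, and apply Lemma 2. Each resulting expectation is at most $8^{\Lambda_\kappa}$, by Lemma 3 with $\lambda=2\beta=7/8$ and $c=\log8$. Therefore

$$\Gamma_\kappa(S,Q)\le\Lambda_\kappa\log8.\tag{10}$$

*Proof of Theorems 1 and 3.* Fix $y^N$ and $\theta$ as in Part A. By induction, $q_j(y_t|x_t)>0$ for all $j$ and $t$, since $\theta$ and the true outcomes give a finite value in (3). Thus Lemma 4 applies at every stage.

Condition on $\mathcal F_{j-1}$ and take $Q_t=q_{j-1}(\cdot|x_t)$. For each list $S$, Lemma 4 and (10) bound the sum of expected losses over its positions by

$$-(1-\beta)\log Q(y_S)+\beta L_\theta(y_S)+K(\theta)\log8.$$

Divide by $n_j$ and average over $S$ and $\mathcal F_{j-1}$. The insertion property gives

$$g_j\le(1-\beta)g_{j-1}+\frac{K(\theta)\log8}{n_j}.\tag{11}$$

For the initial predictor, apply (9) with $S=\{t\}$. Since $a\ge1$ and $K\ge0$,

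$$\sum_y\sup_{\theta'}p_{\theta',t}(y)e^{-aK(\theta')}\le\sum_yq^{\{t\}}_t(y)=1.$$

The normalizer of $q_0(\cdot|x_t)$ is thus at most $e^{a\Lambda_\kappa}$, and $g_0\le aK(\theta)$.

Now use (8) with $\alpha=3/4$ and $\varepsilon=0$. Since $\alpha^J\le1/N$ and $a\le16\log8$,

$$Ng_J\le K(\theta)\big[a\alpha^J+(16\log8)(1-\alpha^J)\big]\le(16\log8)K(\theta).$$

This is the first claim of Theorem 3, and $\kappa=0$ gives Theorem 1.

For the second claim, let $P$ be the mixture $\sum_\theta\pi(\theta)p_\theta$ on $\mathcal Y^S$. Predict $y_t$ by averaging, over all orderings of $S$, its conditional probability under $P$ given its predecessors. Jensen's inequality and the chain rule give

$$L_q(y_S)\le-\log P(y_S)\le L_\theta(y_S)+\log\frac1{\pi(\theta)}.\tag{12}$$

Hence $\Lambda_\kappa\le0$. ∎

*Proof of Theorem 2.* The lower bound is (10) with $\kappa=0$.

For the upper bound, run the learner on a nonempty sub-sample $S$ with an arbitrary number $J$ of stages. Using $\Gamma^*$ in place of (10), the derivation of (11) gives $g_j\le\alpha^2g_{j-1}+\Gamma^*/n_j$. Also $g_0\le\log m$, since the normalizer of $q_0$ is at most $m$. By (8) and Jensen's inequality,

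$$R^*_{loo}(x_S,\Theta)\le\alpha^{2J}\log m+\frac{16\Gamma^*}{|S|}.$$

Let $J\to\infty$. ∎

### E. Proof of Theorem 4

**General Idea:** The term $A$ telescopes as artificial outcomes are replaced by true ones. The term $\hat r$ pays for the second-order cost of normalizing the prediction.

Condition on $\mathcal F_{j-1}$ until the last step. We have $Q\ge1/(mN)\ge\delta$, so $|r_\theta|\le H$. Also $H\ge1$. Suprema include the dummy hypothesis unless restricted to $\Theta$.

**Fitting artificial outcomes:** Put $B=4(\Lambda+1)$. For any set of indices, any fixed weights $s_t\in[0,1]$ and independent $Y_t\sim Q(\cdot|x_t)$, we claim that

$$\mathbb E\sup_\theta\sum_ts_t\big(r_\theta+9\eta r_\theta^2\big)(x_t,Y_t)\le B.\tag{13}$$

Integrating $\tanh z\ge z/(1+z)$, valid for $z\ge0$, gives $\log\cosh z\ge z^2/(2+2|z|)$. By concavity in $s$, for $|r|\le H$,

$$4\log\Big(1-\frac s2+\frac s2e^{r/2}\Big)\ge s\Big(r+4\log\cosh\frac r4\Big)\ge s\Big(r+\frac{r^2}{10H}\Big)=s(r+9\eta r^2).$$

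By Jensen's inequality, the left side of (13) is therefore at most

$$4\log\mathbb E\sup_\theta\prod_t\Big(1-\frac{s_t}2+\frac{s_t}2e^{r_\theta(x_t,Y_t)/2}\Big).$$

For $\theta\in\Theta$ we have $e^{r_\theta/2}\le\sqrt{p_\theta/Q}+\sqrt{\delta/Q}$, and $\mathbb E_Q\sqrt{\delta/Q}\le\sqrt{m\delta}\le1/N$. Expand the product according to the set of indices that contribute $\sqrt{p_\theta/Q}$, and take the supremum in each term separately. Independence and Lemma 3 with $\lambda=1/2$ bound the expected supremum over $\Theta$ by

$$2^\Lambda\prod_t\Big(1+\frac{s_t}{2N}\Big)\le e^{1/2}2^\Lambda.$$

The dummy hypothesis adds at most $1$. Since $4\log(1+e^{1/2}2^\Lambda)\le B$, this proves (13).

**One position:** Let $S$ be the random list of the insertion property, with its independent weights. For $0\le i\le n$, let $\mathcal D_i$ be the data set whose first $i$ outcomes are true and whose other outcomes are drawn from $Q$. Let $\Phi_i$ be the expected maximal weighted sum of $r_\theta$ on $\mathcal D_i$.

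This maximum is convex in the weights, and the weights have a density. It is therefore almost surely differentiable in them. The values of $r$ at a maximizer are then its partial derivatives, so ties play no role.

Place the test example at position $i$, put $k=n+1-i$, and omit $x_\tau$ from the notation. The candidate $y_\tau$ produces $\mathcal D_i$. An independent candidate $Y\sim Q(\cdot|x_\tau)$ produces $\mathcal D_{i-1}$. Hence

$$\mathbb E[A(y_\tau)-A(Y)]=\Phi_i-\Phi_{i-1}.\tag{14}$$

The $k$ artificial examples of $\mathcal D_{i-1}$ are exchangeable, so (13) gives

$$\mathbb E\big[s\hat r(Y)+9\eta s\hat r(Y)^2\big]\le\frac Bk.\tag{15}$$

In $\mathcal D_i$ the maximum is nonnegative because of the dummy hypothesis. By (13), the artificial examples contribute at most $B$ to it in expectation. The $i$ true examples are exchangeable, so

$$\mathbb E\big[s\hat r(y_\tau)\big]\ge-\frac Bi.\tag{16}$$

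Subtract from $A(y)$ its value at candidate weight zero. This value does not depend on $y$, so neither $\tilde q$ nor (14) changes. Write $\hat r(y;u)$ for $\hat r(y)$ at candidate weight $u$. Then $A(y)=\int_0^s\hat r(y;u)\,du$, and in particular $|A|\le H$. The density of $s$ is $1/(2\sqrt u)$, so the Cauchy–Schwarz inequality gives

$$A(y)^2\le\int_0^1\frac{\sqrt u}2\,\hat r(y;u)^2du\int_0^1\frac{2\,du}{\sqrt u}=4\,\mathbb E_s\big[s\hat r(y;s)^2\big].$$

Let $h=\eta v_iA+\eta v_i^2s\hat r$. Since $v_i\le1/2$, we have $|h|\le1$ and

$$\mathbb Eh(Y)^2\le2\eta^2v_i^2\Big(4+\frac14\Big)\mathbb E\big[s\hat r(Y)^2\big]\le9\eta^2v_i^2\,\mathbb E\big[s\hat r(Y)^2\big].$$

Moreover, $\log\mathbb E_Qe^h\le\mathbb E_Qh+\mathbb E_Qh^2$. Together with (14)–(16), this gives

$$\mathbb E\log\frac{\tilde q(y_\tau)}{Q(y_\tau)}\ge\eta v_i(\Phi_i-\Phi_{i-1})-\eta v_i^2B\Big(\frac1i+\frac1k\Big)=\eta v_i(\Phi_i-\Phi_{i-1})-\frac{\eta B}{n+1}.$$

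**Averaging over positions:** Let $\zeta=\sum_i1/v_i$. Since

$$2\le\frac1{v_i}\le\sqrt{n+1}\,\big(i^{-1/2}+k^{-1/2}\big),$$

we have $2n\le\zeta\le6n$. Position $i$ has probability $1/(\zeta v_i)$, so the expected gain over $Q$ is at least

$$\frac\eta\zeta(\Phi_n-\Phi_0)-\frac{\eta B}{n+1}.$$

By (13), $\Phi_0\le B$. Let $g$ be the conditional expectation of $\log(p_\theta(y_\tau|x_\tau)/Q(y_\tau|x_\tau))$ for the fixed comparator $\theta$. The weights have mean $1/3$, so $\Phi_n\ge\max\{0,ng/3\}$. The gain is therefore at least $\eta g/18-2\eta B/n$.

**Conclusion:** Mixing with the uniform distribution costs at most $-\log(1-1/N)\le2/N$. Removing the conditioning gives

$$g_j\le\Big(1-\frac\eta{18}\Big)g_{j-1}+\frac{2\eta B}{n_j}+\frac2N.$$

We have $g_0\le\log m\le H$ and $1-\alpha\ge\eta/36$. By (8),

$$g_J\le\frac H{N^2}+\frac{2592B+36}{\eta N}.$$

Substituting $1/\eta=90H$ and $B=4(\Lambda+1)$ proves the regret bound. There are $J=O(H\log N)$ stages, each with at most $mN$ calls. ∎

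### F. Proofs of the Corollaries

*Proof of Corollary 1.* (a) Take $\tau$ uniform in the test set. The blocks and $\tau$ still form a uniformly random tuple of distinct indices, so the insertion property holds. The proof of Theorem 1 applies with $N-k+1$ in (4) and (8).

(b) Apply Theorem 1 to $N$ i.i.d. examples and take expectations. The learner treats its training set symmetrically, so all $N$ test positions have the same expected loss. ∎

*Proof of Corollary 2.* Suppose that a subclass of $M$ hypotheses contains a maximum-likelihood hypothesis for every $S$ and $y_S$. Then (12), with a uniform prior on the subclass, gives $\Lambda\le\log M$. By Sauer's lemma [29], $\mathcal G$ has at most $(eN/d)^d$ restrictions to $x^N$. With Theorem 1, this proves (a).

For (b), the maximum-likelihood $p_0$ and $p_1$ can be taken to be empirical distributions of at most $N$ symbols. There are at most $(N+1)^{2m}$ such pairs, which gives the regret bound. The joint maximum in (3) is also attained at one of these pairs. For a fixed pair, assigning $x_t$ to group $g$ earns $\max_y[\log p_g(y)+c_t(y)]$. The best partition is then found by one cost-sensitive ERM call. ∎

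## References

[1] Y. Fogel and M. Feder, "Leave-one-out learning with log-loss," arXiv:2511.12718, 2025.

[2] Y. M. Shtarkov, "Universal sequential coding of single messages," *Probl. Inf. Transm.*, 1987.

[3] Y. Fogel and M. Feder, "Universal learning of individual data," *ISIT*, 2019.

[4] T. Roos and J. Rissanen, "On sequentially normalized maximum likelihood models," *WITMSE*, 2008.

[5] K. Bibas, Y. Fogel and M. Feder, "Deep pNML: Predictive normalized maximum likelihood for deep neural networks," arXiv:1904.12286, 2019.

[6] C. Wu, "The complexity of oracle-efficient realizable transductive learning," arXiv:2611.28757, 2026.

[7] S. Kakade and A. T. Kalai, "From batch to transductive online learning," *NeurIPS*, 2005.

[8] A. Rakhlin, O. Shamir and K. Sridharan, "Relax and randomize: From value to algorithms," *NeurIPS*, 2012.

[9] A. Bhatt, N. Haghtalab and A. Shetty, "Smoothed analysis of sequential probability assignment," arXiv:2303.04845, 2023.

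[10] D. Haussler, N. Littlestone and M. K. Warmuth, "Predicting {0,1}-functions on randomly drawn points," *Inf. Comput.*, 1994.

[11] C. Daskalakis and N. Golowich, "Is efficient PAC learning possible with an oracle that responds 'yes' or 'no'?" *COLT*, 2024.

[12] J. Forster and M. K. Warmuth, "Relative expected instantaneous loss bounds," *J. Comput. Syst. Sci.*, 2002.

[13] J. Mourtada and S. Gaïffas, "An improper estimator with optimal excess risk in misspecified density estimation and logistic regression," *JMLR*, 2022.

[14] J. Qian and J. Xu, "Multiplicative oracle inequalities for transductive learning via level-set aggregation," arXiv:2603.02043, 2026.

[15] P. Gao and J. Qian, "A minimax optimal leave one out bound for bounded losses," arXiv:2611.31972, 2026.

[16] Y. Yang and A. Barron, "Information-theoretic determination of minimax rates of convergence," *Ann. Statist.*, 1999.

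[17] J.-Y. Audibert, "Progressive mixture rules are deviation suboptimal," *NeurIPS*, 2007.

[18] W. Kotłowski, W. M. Koolen and A. Malek, "Random permutation online isotonic regression," *NeurIPS*, 2017.

[19] P. D. Grünwald and N. A. Mehta, "A tight excess risk bound via a unified PAC-Bayesian–Rademacher–Shtarkov–MDL complexity," arXiv:1710.07732, 2017.

[20] H. Chardon, R. Pathak and N. Zhivotovskiy, "Beyond modern asymptotics for log-likelihood ratios in logistic regression," arXiv:2608.02507, 2026.

[21] E. Hazan and S. Kale, "Beyond the regret minimization barrier: Optimal algorithms for stochastic strongly-convex optimization," *JMLR*, 2014.

[22] G. Papandreou and A. L. Yuille, "Perturb-and-MAP random fields," *ICCV*, 2011.

[23] T. Hazan and T. Jaakkola, "On the partition function and random maximum a-posteriori perturbations," *ICML*, 2012.

[24] T. Hazan, S. Maji and T. Jaakkola, "On sampling from the Gibbs distribution with random maximum a-posteriori perturbations," *NeurIPS*, 2013.

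[25] A. Barvinok and A. Samorodnitsky, "Random weighting, asymptotic counting, and inverse isoperimetry," *Israel J. Math.*, 2007.

[26] M. A. Newton and A. E. Raftery, "Approximate Bayesian inference with the weighted likelihood bootstrap," *J. R. Stat. Soc. B*, 1994.

[27] L. A. Goldberg and M. Jerrum, "The complexity of ferromagnetic Ising with local fields," *Combin. Probab. Comput.*, 2007.

[28] D. M. Greig, B. T. Porteous and A. H. Seheult, "Exact maximum a posteriori estimation for binary images," *J. R. Stat. Soc. B*, 1989.

[29] N. Sauer, "On the density of families of sets," *J. Combin. Theory A*, 1972.
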